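# When Does an Accurate d-Stationary Solution Exist? A Sharp Threshold for Sparse Estimation with Difference-of-Convex (DC) Regularizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For least squares with a difference-of-convex (DC) penalty, error bounds are known for suitable directional-stationary (d-stationary) solutions. We ask when the restricted eigenvalue condition, which makes the LASSO accurate, guarantees that even one d-stationary solution is accurate. We give a necessary and sufficient condition, valid for every folded concave penalty. For the MCP with concavity $\eta$ and small noise, the threshold is $\eta=\gamma L^2$, where $\gamma$ is the restricted eigenvalue and $L$ is the aperture of its cone. The customary assumption is $\eta<\gamma$. Below the threshold, the DC algorithm started from a suitably tuned LASSO attains the LASSO rate. Above it, there are designs with bounded spectrum on which, under Gaussian noise, the LASSO is consistent while the error of every stationary solution diverges. These designs are built by spatial coupling.

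*MSC subject classifications:* Primary 62J05, 62J07; secondary 90C26.

*Keywords:* high-dimensional sparse regression, DC programming, restricted eigenvalue, spatial coupling.

## 1. Introduction

Consider the linear model $y=X\beta^*+\epsilon$, where $X\in\mathbb R^{n\times p}$ and $\beta^*$ has $s$ nonzero entries. Non-convex regularization estimates $\beta^*$ by a stationary solution of

$$F(\beta)=\frac1{2n}\|y-X\beta\|_2^2+\sum_{j=1}^p\lambda^2\rho(\beta_j/\lambda),\qquad \rho(t)=|t|-h(t),\tag{1.1}$$

with $h$ convex. The choice $h=0$ is the LASSO. Other choices, such as SCAD [4] and MCP [16], reduce its bias.

There are usually many stationary solutions, and the difficulty is normally taken to be finding a good one. This paper determines when there is a good one to find.

### 1.1 Error bounds under DC penalties

Under a restricted eigenvalue (RE) condition with constant $\gamma$, the LASSO has $\ell_2$ error $O(\lambda\sqrt s/\gamma)$, whatever the sizes of the true coefficients [2]. Comparable results for non-convex penalties are mainly of two kinds.

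Results of the first kind bound the concavity of the penalty by a restricted curvature of the loss. They cover all stationary points within an $\ell_1$ ball [11], path-following methods [14] and multistage methods [7]. The closest to our setting is that of Feng and Zhang [6]. They assume only an RE condition on the design, and treat solutions joined to the origin by a path of controlled concavity.

Results of the second kind compare objective values and allow larger concavity. Zhang and Zhang [17] analyze global minimizers and descent from the LASSO through invertibility factors and sparse eigenvalues; see also [10, 12].

All of these conditions are sufficient conditions. In the other direction, Zhang, Wainwright and Jordan [18] construct ill-conditioned designs on which some local minimizer predicts poorly. Their designs defeat the LASSO as well.

### 1.2 Existence of accurate solutions

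Following [1], Cao, Huo and Pang [3] study (1.1) as a DC program. Their Theorem 4.1 gives the LASSO rate under an RE condition with no bound on the concavity. It applies to those d-stationary solutions that satisfy an additional inequality involving $\beta^*$. This leads to our question:

> For which penalties does the RE condition guarantee that at least one d-stationary solution attains the LASSO rate?

Suppose that the RE condition holds on a cone of aperture $L$ and that $\|X^T\epsilon/n\|_\infty\le\theta\lambda$. We show that the guarantee holds **if and only if**

$$\inf_{t>0}\Big\{\frac{\gamma t}2+\frac{\rho(t)}t\Big\}\ \ge\ \theta+\frac{1+\theta}L .\tag{1.2}$$

To our knowledge, no necessary and sufficient condition was known for any non-convex penalty. For SCAD, MCP and capped-$\ell_1$, condition (1.2) depends on the penalty only through its height $\rho(\infty)$. When it fails, no choice of algorithm or initial value can help.

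The main work lies in the necessity. We borrow spatial coupling from coding theory and compressed sensing [8, 9, 15]. There, a seed at one end of a chain starts a wave that removes a bad fixed point of a decoder. Here the wave removes every good stationary point.

### 1.3 Notations

Let $S=\operatorname{supp}(\beta^*)$, $s=|S|\ge1$, $\Sigma=X^TX/n$ and $\xi=X^T\epsilon/n$. We write $\nu=\beta-\beta^*$ for an error vector, $\mathbf 1$ for a vector of ones, and $\bar x$ for the mean of the entries of $x$. A vector norm without a subscript is Euclidean.

### 1.4 Organization

Section 2 collects basic properties of the penalties, and Section 3 gives the assumptions on the model. Section 4 establishes the threshold. Section 5 treats the DC algorithm, and Section 6 concludes. Proofs are in the Appendix.

## 2. DC penalties and related basic properties

### 2.1 The class of penalties

The following assumption holds throughout.

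**Assumption 2.1.** The function $h$ is convex, even and 1-Lipschitz, with $h(0)=h'(0)=0$.

Thus $\rho$ is concave and nondecreasing on $[0,\infty)$. Let $r(t)$ be its left derivative at $t>0$, and set $r(0)=1$. Then $r$ is nonincreasing and left-continuous, and $r(0+)=1$.

The next assumption is used only in Theorem 4.3 and its consequences. SCAD and MCP satisfy it.

**Assumption 2.2.** The derivative $h'$ exists and is $\eta$-Lipschitz, and $\rho$ is constant on $[\zeta,\infty)$ for some $\zeta$.

Dividing $\beta$, $\beta^*$ and $\epsilon$ by $\lambda$ reduces (1.1) to the case $\lambda=1$. We make this reduction in all proofs.

### 2.2 Directional stationary points and critical points

A point $\beta$ is *d-stationary* if $F'(\beta;d)\ge0$ for every direction $d$. Write $F=G-H$, where $G$ is the LASSO objective. A point is *critical* if $\partial G(\beta)\cap\partial H(\beta)\ne\emptyset$.

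Local minimizers are d-stationary, and d-stationary points are critical. Critical points are d-stationary when $h$ is differentiable. For $\lambda=1$, criticality means

$$\Sigma\nu+\pi=\xi,\qquad \pi_j\in\partial|\cdot|(\beta_j)-\partial h(\beta_j).\tag{2.1}$$

We call such a $\pi$ a *penalty slope* at $\beta$. It satisfies

$$\pi_j\beta_j\ge0,\qquad |\pi_j|\le r(|\beta_j|)\le1,\qquad |\pi_j|\ge r(t)\ \text{ if }0<|\beta_j|<t.\tag{2.2}$$

Our existence theorem produces a d-stationary point. Our lower bounds apply to all critical points.

### 2.3 The effective slope

For $\gamma>0$ define

$$\mu=\mu(\gamma)=\inf_{t>0}\Big\{\frac{\gamma t}2+\frac{\rho(t)}t\Big\}\in(0,1].$$

For $\gamma=1$ this is the threshold level of Zhang and Zhang [17]. The function $\mu(\cdot)$ is concave, hence continuous. Table 1 lists its values.

| Penalty | $\rho(t)$ for $t\ge0$ | $\mu(\gamma)$ |
|---|---|---|
| $\ell_1$ | $t$ | $1$ |
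| MCP | $\int_0^t(1-x/a)_+\,dx$ | $\min\{1,\sqrt{a\gamma}\}$ |
| Capped-$\ell_1$ | $\min\{t,a/2\}$ | $\min\{1,\sqrt{a\gamma}\}$ |
| SCAD | $\int_0^t\min\{1,(a-x)_+/(a-1)\}\,dx$ | $\min\{1,\sqrt{(a+1)\gamma}\}$ |
| Transformed $\ell_1$ | $at/(a+t)$ | $\sqrt{2a\gamma}-a\gamma/2$ if $a\gamma\le2$, otherwise $1$ |
| Logarithmic | $\log(1+t)$ | $\sim\sqrt{\gamma\log(1/\gamma)}$ as $\gamma\to0$ |

*Table 1. Effective slopes. SCAD lies between the MCP and the capped-$\ell_1$ penalty of the same height, which gives its entry. The other entries follow by direct minimization.*

## 3. Formulation and assumptions

Fix $\gamma>0$, $\theta\in[0,1)$ and $L\ge(1+\theta)/(1-\theta)$.

**Assumption 3.1 (design).** We have $\nu^T\Sigma\nu\ge\gamma\|\nu\|^2$ on the cone
$$\mathcal C=\{\nu:\|\nu_{S^c}\|_1\le L\|\nu_S\|_1\}.$$

**Assumption 3.2 (noise).** We have $\|\xi\|_\infty\le\theta\lambda$.

Under these assumptions every LASSO solution has error at most $(1+\theta)\lambda\sqrt s/\gamma$; see (B.1). Put

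$$\Delta=L(\mu-\theta)-(1+\theta),\qquad \omega=1-\theta/\mu .$$

Condition (1.2) says that $\Delta\ge0$. It implies $\omega>0$.

## 4. Existence results for accurate d-stationary solutions

### 4.1 Non-asymptotic upper bound for one solution

**Theorem 4.1.** *Suppose $\Delta\ge0$. Under Assumptions 3.1 and 3.2, $F$ has a d-stationary point $\hat\beta$ with*
$$\|\hat\beta-\beta^*\|\le\frac{2(1+\theta)}{\omega}\cdot\frac{\lambda\sqrt s}\gamma .$$

The proof is in Appendix A.1.

### 4.2 Lower bound for all solutions

**Theorem 4.2.** *Suppose $\Delta<0$. There is $c>0$ with the following property. For every $\lambda>0$ and every large $s$, there are $X$, $\beta^*$ and $\epsilon$ satisfying Assumptions 3.1 and 3.2, with $|S|=s$, such that every critical point of $F$ obeys*
$$\|\hat\beta-\beta^*\|\ge c\lambda s .$$
*The matrix $X$ has full column rank, and $\epsilon=0$ if $\theta=0$.*

The proof is in Appendices A.2 and A.3.

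Theorems 4.1 and 4.2 together prove the characterization (1.2), including the case of equality. For the MCP, whose concavity is $\eta=1/a$, it reads

$$\eta\le\gamma\Big(\theta+\frac{1+\theta}L\Big)^{-2}.$$

At $\theta=0$ this is $\eta\le\gamma L^2$.

**Remark 4.1.** Theorem 4.1 of [3] uses $\theta=1/2$ and $L=5/(2c)$, where $c$ is the constant in Assumption 3.7 of that paper. By Theorem 4.2, the set of solutions to which it applies can be empty whenever $\mu<1/2+3c/5$. The existence argument in [3, Section 5.1] minimizes over a ball around $\beta^*$. It does not exclude a minimizer on the boundary of the ball, which need not be stationary for $F$.

### 4.3 Inconsistency under Gaussian noise

The designs in Theorem 4.2 have column norms that grow with $s$, and for $\theta>0$ the noise is adversarial. Neither feature is needed for failure.

**Theorem 4.3.** *Suppose that Assumption 2.2 holds and $L\mu<1$. There are constants $c,D,A_0>0$ and a sequence $\varepsilon_s\to0$, depending only on $(\rho,\gamma,L)$, with the following property. Let $s$ be large, let $3s\le p\le n-s$, and let*
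$$\epsilon\sim N(0,\sigma^2I_n),\qquad \lambda\ge A_0\sigma\sqrt{(\log s)/n}.$$
*Then there are deterministic $X$ and $\beta^*$ satisfying Assumption 3.1, with $|S|=s$ and $\|\Sigma\|_{\rm op}\le D$, such that with probability at least $1-\varepsilon_s$ every critical point obeys*
$$\|\hat\beta-\beta^*\|\ge c\lambda s^{7/10}.$$

The proof is in Appendix A.4.

For example, let $1<L<1/\mu$, $p=\lfloor n/2\rfloor$, $s=\lfloor n^{4/5}\rfloor$ and $\lambda=A\sigma\sqrt{(\log p)/n}$, with $A$ a large constant. The LASSO error is $O_P(n^{-1/10}\sqrt{\log n})$. The error of every stationary solution of the SCAD or MCP problem is at least of order $n^{3/50}$.

If instead $s\to\infty$ with $\log s=o(\log p)$, the rate $\lambda\sqrt s$ fails for every fixed $A>0$.

**Remark 4.2.** The nonzero coefficients in these examples have order $\lambda$. Some weak coefficients are needed, because the oracle estimator is d-stationary when all coefficients are strong [3, Lemma 4.3]; see also [5].

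**Remark 4.3.** Rescaling $X$ to $X/\sqrt D$ turns an MCP problem with parameters $(a,\gamma)$ into one with parameters $(aD,\gamma/D)$. The threshold on $a\gamma$ is therefore also sharp among designs with $\|\Sigma\|_{\rm op}\le1$.

## 5. Numerical approach to find the accurate solutions

Theorem 4.1 uses knowledge of $\beta^*$ to locate its solution. We now consider two standard algorithms, written for $\lambda=1$.

The DC algorithm (DCA) chooses $g_j\in\partial h(\beta_j^k)$ and sets
$$\beta^{k+1}\in\arg\min_\beta\Big\{\frac1{2n}\|y-X\beta\|^2+\|\beta\|_1-g^T\beta\Big\}.$$

The local linear approximation (LLA) [19] chooses $g_j\in\partial h(|\beta_j^k|)$ and sets
$$\beta^{k+1}\in\arg\min_\beta\Big\{\frac1{2n}\|y-X\beta\|^2+\sum_j(1-g_j)|\beta_j|\Big\}.$$

Each subproblem is a convex quadratic program that is bounded below, so it has a solution. We take $\beta^0$ to be a LASSO solution with parameter $\tau\lambda$. The idea of a smaller parameter in the first step is due to Wang, Kim and Li [13].

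**Theorem 5.1.** *Let Assumptions 3.1 and 3.2 hold, and let $\theta<\tau\le1$. Put $L_\tau=(\tau+\theta)/(\tau-\theta)$. Put $M_1=1$, and $M_\tau=2\sqrt{\tau L_\tau}$ for $\tau<1$. Suppose that*
$$L>L_\tau\qquad\text{and}\qquad \Delta\,(1-L_\tau/L)>M_\tau.\tag{5.1}$$
*Then every iterate of DCA or LLA satisfies*
$$\|\beta^k-\beta^*\|\le\frac{8\sqrt{L_\tau}}{\omega}\cdot\frac{\lambda\sqrt s}{\gamma}.$$
*Every accumulation point is critical, and it is d-stationary if $h$ is differentiable.*

The case $\tau=1$ is the ordinary algorithm started at zero. There, (5.1) holds if $L>L_1$ and $(L-L_1)(\mu-\theta)\ge2+\theta$. For large $L$, this is within a factor of about two of the aperture needed for existence.

With a smaller $\tau$, the algorithms reach the threshold of Theorem 4.3.

**Corollary 5.1.** *Suppose $L\mu>1$, and fix $D>0$. There are $\tau,A_0,C>0$, depending only on $(\mu,L,D)$, with the following property. Let Assumption 3.1 hold with $\max_j\Sigma_{jj}\le D$. Let $\epsilon\sim N(0,\sigma^2I_n)$ and $\lambda\ge A_0\sigma\sqrt{(\log p)/n}$. Then, with probability at least $1-2/p$, all iterates and accumulation points of DCA and LLA have error at most $C\lambda\sqrt s/\gamma$.*

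Both proofs are in Appendix B.

## 6. Conclusions

Inequality (1.2) decides whether the RE condition guarantees an accurate d-stationary solution. For SCAD and MCP under Gaussian noise, it yields a dichotomy. If $L\mu>1$, the DC algorithm attains the LASSO rate. If $L\mu<1$, no method that returns a stationary point can attain it uniformly.

Three questions remain. For fixed $\theta>0$, the algorithmic condition (5.1) is stronger than $\Delta\ge0$, and we do not know whether this gap is necessary. The constant $D$ in Theorem 4.3 depends on $(\rho,\gamma,L)$, so the threshold may differ when $D$ is prescribed too. Finally, we have not optimized the exponents in the lower bounds.

## Appendix A. Proofs in Section 4

### A.1 Proof of Theorem 4.1

For an error vector $\nu$, put
$$u=\|\nu_S\|_1,\qquad v=\|\nu_{S^c}\|_1,\qquad R(\nu)=\nu^T\Sigma\nu-\gamma\|\nu\|^2,$$
and let $\Phi(\nu)=F(\beta^*+\nu)-F(\beta^*)$. Since $\rho$ is 1-Lipschitz,
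$$\Phi(\nu)\ge\tfrac12R(\nu)+\tfrac\gamma2\|\nu_S\|^2-(1+\theta)u+\sum_{j\notin S}\big\{\tfrac\gamma2\nu_j^2+\rho(\nu_j)-\theta|\nu_j|\big\}.$$

By definition, $\mu|t|\le\gamma t^2/2+\rho(t)$. Each term of the sum is therefore at least $(\mu-\theta)|\nu_j|$, and also at least $\omega\gamma\nu_j^2/2$. Hence, for every $\nu$,

$$\Phi(\nu)\ge\tfrac12R(\nu)+(\mu-\theta)v-(1+\theta)u,\tag{A.1}$$

$$\Phi(\nu)\ge\tfrac12R(\nu)+\tfrac{\omega\gamma}2\|\nu\|^2-(1+\theta)\sqrt s\,\|\nu\|.\tag{A.2}$$

On the closed set $\mathcal C$ we have $R\ge0$. By (A.2), $\Phi$ attains its minimum over $\mathcal C$. The minimum is at most $\Phi(0)=0$, so (A.2) gives the stated bound for every minimizer.

Suppose the minimum is negative. If $v=Lu$, then (A.1) gives $\Phi\ge\Delta u\ge0$. So a minimizer has $v<Lu$. It is interior to $\mathcal C$ and yields a local minimizer of $F$.

Suppose the minimum is zero. Then $\Phi'(0;d)\ge0$ for $d\in\mathcal C$. For $d\notin\mathcal C$,
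$$\Phi'(0;d)\ge(1-\theta)\|d_{S^c}\|_1-(1+\theta)\|d_S\|_1\ge0.$$
So $\beta^*$ itself is d-stationary. ∎

### A.2 The coupled chain

Assume $\Delta<0$. Choose $\phi_0>0$ with $\mu-\theta<\phi_0<(1+\theta)/L$. By continuity of $\mu(\cdot)$ and $r(0+)=1$, we can then choose $\gamma'>\gamma$, $L'>L$ and $\alpha,\delta\in(0,1)$ such that

$$f:=\phi_0+\theta-\delta>\mu(\gamma'),\qquad L'\phi_0+\gamma\alpha+\delta<\theta+r(2\alpha).\tag{A.3}$$

Let $\Lambda$ be the Laplacian of the path on $m\ge2$ vertices, so that $x^T\Lambda x=\sum_{i<m}(x_i-x_{i+1})^2$.

An isolated coordinate can stay at zero under any force of size at most 1. The next lemma shows that a seeded chain cannot do so once the force exceeds $\mu(\gamma')$.

**Lemma A.1.** *There are $J,B,t_0>0$, independent of $m$, such that $r(t_0)<f$ and the following holds. If $x\in[0,\infty)^m$ satisfies*
$$\gamma'x_i+J(\Lambda x)_i+r(x_i)\ge f+B\,\mathbb I\{i=1\}\qquad(1\le i\le m),\tag{A.4}$$
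*then $\min_ix_i\ge t_0$.*

*Proof.* Fix $f'\in(\mu(\gamma'),f)$. The function $f't-\gamma't^2/2-\rho(t)$ takes a positive value on $[0,\infty)$, so it has a global maximizer $t_0>0$ there. Its left derivative at $t_0$ is nonnegative.

Put $g(t)=f-\gamma't-r(t)$. Then $g(t_0)>0$, and in particular $r(t_0)<f$. By left-continuity, $g>0$ on $(t_1,t_0]$ for some $t_1\in(0,t_0)$. The maximizing property of $t_0$ gives

$$\int_t^{t_0}g\ \ge\ (f-f')(t_0-t_1)=:c_1>0\qquad(0\le t\le t_1).\tag{A.5}$$

Also $g\ge-B_0$ on $[0,t_0]$, where $B_0=\gamma't_0+1$.

Let $J$ be large, to be fixed below, and set $B=(\gamma'+J)t_0+1$. Since $x_2\ge0$, inequality (A.4) at $i=1$ gives $x_1\ge t_0$.

Suppose some coordinate is below $t_0$, and let $l\ge2$ be the first such index. Put $d_i=x_i-x_{i+1}$ for $i<m$, and $d_m=0$. Let $k\ge l$ be the first index with $d_k\le0$. Then
$$x_{l-1}\ge t_0>x_l>\dots>x_k\ge0.$$
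Replace $d_k$ by $0$, which can only increase it. Then (A.4) gives

$$J(d_i-d_{i-1})\ge g(x_i)\qquad(l\le i\le k).\tag{A.6}$$

Taking $i=k$ shows that $g(x_k)<0$. Hence $x_k\le t_1$.

Multiply (A.6) by $\ell_i=(d_i+d_{i-1})/2\ge0$ and sum. The left side telescopes, giving

$$-\frac J2d_j^2\ \ge\ \sum_{i=j+1}^kg(x_i)\ell_i\qquad(l-1\le j<k).\tag{A.7}$$

For $j\ge l$, the weights $\ell_i$ in this sum add up to at most $x_j-x_k\le t_0$. Thus $d_j^2\le2B_0t_0/J$. Moreover, $d_{l-1}\le d_l+B_0/J$ by (A.6). So all of $d_{l-1},\dots,d_k$ are at most
$$\delta_J:=\sqrt{2B_0t_0/J}+B_0/J.$$

The intervals $[x_i-d_i/2,\ x_i+d_{i-1}/2]$, for $l\le i\le k$, have lengths $\ell_i\le\delta_J$. They tile an interval $[x_k,t']$ with $|t'-t_0|\le\delta_J$. The function $g$ is bounded and has bounded variation on $[0,t_0+1]$. For $\delta_J\le1$ it follows that
$$\sum_{i=l}^kg(x_i)\ell_i\ \ge\ \int_{x_k}^{t_0}g-C\delta_J\ \ge\ c_1-C\delta_J,$$
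where $C$ does not depend on $J$, $m$ or $x$. For large $J$ the right side is positive. This contradicts (A.7) at $j=l-1$. ∎

We now attach the chain to the true variables. Split the error vector as $(w,x)\in\mathbb R^s\times\mathbb R^m$, and let $\beta^*=(-\alpha\mathbf 1,0)$. Set

$$q_0=\frac B{\phi_0},\qquad q=(1+q_0,1,\dots,1)^T\in\mathbb R^m,$$

$$c_0=\frac{(L'-L)^2}{3L^2},\qquad K=\frac{18\gamma'}{c_0m},\qquad D_0=KL'^2s+\frac8\alpha .$$

Fix $m_0\ge2$, independent of $s$, such that $Kq_0^2\le\gamma'-\gamma$ for all $m\ge m_0$. From now on, $m\ge m_0$. Let $\Sigma_0$ be the matrix of the quadratic form

$$Q(w,x)=\gamma\|w\|^2+D_0\|w-\bar w\mathbf 1\|^2+K(L's\bar w-q^Tx)^2+\gamma'\|x-\bar x\mathbf 1\|^2+Jx^T\Lambda x .$$

This matrix is positive definite, because $Q=0$ forces $w=0$, $x$ constant and $q^Tx=0$.

**Lemma A.2.** *If $Z\ge0$ and $\|x\|_1+Z\le L\|w\|_1$, then*
$$Q(w,x)\ge\gamma\|w\|^2+\gamma\|x\|^2+18\gamma Z^2/m.$$

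*Proof.* Put $V=L's\bar w-q^Tx$. We have
$$\|w\|_1\le s|\bar w|+\sqrt s\,\|w-\bar w\mathbf 1\|,\qquad L's|\bar w|\le|V|+L\|w\|_1+q_0|x_1|.$$
Therefore
$$(L'-L)\|w\|_1\le|V|+q_0|x_1|+L'\sqrt s\,\|w-\bar w\mathbf 1\|.$$
Squaring and using the hypothesis gives
$$c_0(\|x\|_1+Z)^2\le V^2+q_0^2x_1^2+L'^2s\|w-\bar w\mathbf 1\|^2 .$$
So the second and third terms of $Q$ add up to at least
$$18\gamma'(\|x\|_1+Z)^2/m-(\gamma'-\gamma)\|x\|^2.$$
The fourth term is at least $\gamma'\|x\|^2-\gamma'\|x\|_1^2/m$, and the fifth is nonnegative. Adding these bounds proves the lemma. ∎

**Lemma A.3.** *Suppose that $\Sigma_0(w,x)+\pi=\theta\mathbf 1+e$, where $\pi$ is a penalty slope at $\beta^*+(w,x)$ and $\|e\|_\infty\le\delta$. Put $\phi=K(L's\bar w-q^Tx)$. Then $|\phi|\le3$ and $|\bar w|\ge\alpha/2$.*

*Proof.* Index the first block by $j$ and the second by $i$. The equations are

$$\gamma w_j+D_0(w_j-\bar w)+L'\phi+\pi_j=\theta+e_j,\tag{A.8}$$

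$$\gamma'(x_i-\bar x)+J(\Lambda x)_i+\pi_i=\phi q_i+\theta+e_i.\tag{A.9}$$

Summing (A.9) gives $(m+q_0)|\phi|\le3m$, so $|\phi|\le3$.

We claim that $\phi<\phi_0$. Otherwise, the right side of (A.9) is at least $f+B\,\mathbb I\{i=1\}$. Let $x_{i_*}$ be the smallest coordinate of $x$. At $i_*$ the first two terms of (A.9) are nonpositive, so $\pi_{i_*}\ge f>0$. By (2.2), $x_{i_*}\ge0$, and hence $x\ge0$. Now (A.9) and (2.2) imply (A.4). Lemma A.1 gives $x_{i_*}\ge t_0$, whence $\pi_{i_*}\le r(t_0)<f$. This contradiction proves the claim.

Subtracting the average of (A.8) from (A.8) gives $(\gamma+D_0)|w_j-\bar w|\le4$. Hence $|w_j-\bar w|\le\alpha/2$.

Suppose $|\bar w|<\alpha/2$. Then every $\beta_j=w_j-\alpha$ lies in $(-2\alpha,0)$, so $\pi_j\le-r(2\alpha)$. Averaging (A.8) and using (A.3), we obtain
$$L'\phi\ge\theta-\delta+r(2\alpha)-\gamma\alpha>L'\phi_0 .$$
This contradicts the claim. ∎

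### A.3 Proof of Theorem 4.2

Take $m=m_0$, $n=p=s+m$ and $X=\sqrt n\,\Sigma_0^{1/2}$. Since $X$ is invertible, there is a unique $\epsilon$ with $\xi=\theta\mathbf 1$. Lemma A.2 with $Z=0$ gives Assumption 3.1.

By (2.1), Lemma A.3 applies to every critical point, with $e=0$. Therefore
$$\|x\|\ge\frac{|q^Tx|}{\|q\|}\ge\frac{L's\alpha/2-3/K}{\|q\|}.$$
Here $K$ and $q$ do not depend on $s$. So the right side is at least $cs$ for large $s$. ∎

### A.4 Proof of Theorem 4.3

Use Appendix A.2 with $\theta=0$. To keep the spectrum bounded, we take $m$ proportional to $s$. We then add a block of variables that amplifies the displacement $|\bar w|\ge\alpha/2$.

**Step 1: the design.** Set
$$C_1=(1+\zeta)^2,\qquad C_2=100C_1,\qquad D_1=\max\{19\gamma,2\eta\},$$
$$m=\Big\lfloor\frac{\alpha\delta s}{8C_2}\Big\rfloor,\qquad k=\Big\lfloor\frac{\log_2m}5\Big\rfloor,\qquad T_i=2^i,\qquad \kappa_i=\frac{C_2}{T_i^3}\quad(1\le i\le k).$$
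Note that $\sum_i\kappa_iT_i^2\le C_2$.

Let $\Omega\in\mathbb R^{m\times k}$ have independent standard normal entries, independent of $\epsilon$. For $z\in\mathbb R^m$ and $t\in\mathbb R^k$, put $b=2\bar w/\alpha$ and define the linear map
$$\mathcal A(w,z,t)=\Big(\sqrt{D_1}\,(z-\Omega t),\ \big(\sqrt{m\kappa_i}\,(t_i-T_ib)\big)_{i\le k}\Big)\in\mathbb R^{m+k}.$$
Let $\Pi$ project onto the orthogonal complement of $\{\mathcal A(0,0,t):t\in\mathbb R^k\}$.

Write $\nu=(w,x,z,z')$ with $z'\in\mathbb R^{p-s-2m}$. Take $\beta^*=(-\alpha\mathbf 1,0,0,0)$, and define $X$ by
$$X\nu/\sqrt n=\big(\Sigma_0^{1/2}(w,x),\ \Pi\mathcal A(w,z,0),\ \sqrt\gamma\,z',\ 0\big).$$
The first three blocks use $p+k\le n$ rows.

The quantities $Ks$, $K\|q\|^2$ and $D_0$ are bounded in $s$. Also
$$\|\mathcal A(w,z,0)\|^2\le D_1\|z\|^2+\frac{4C_2m}{\alpha^2s}\|w\|^2.$$
Hence $\|\Sigma_0\|_{\rm op}$ and $\|\Sigma\|_{\rm op}$ are at most a constant $D$.

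Denote the first two blocks of $\epsilon/\sqrt n$ by $\epsilon^0$ and $\epsilon^A$. Split $\epsilon^A=(\epsilon',\epsilon'')\in\mathbb R^m\times\mathbb R^k$. All these entries have variance at most $1/(A_0^2\log s)$.

**Step 2: three events.** For a scalar $z_j$ with penalty slope $\pi_j$, consider the value $z_j+\pi_j/D_1$. It fills $[-1/D_1,1/D_1]$ at $z_j=0$. Elsewhere it increases continuously with slope at least $1/2$, because $D_1\ge2\eta$. Consequently
$$\pi_j=\psi(z_j+\pi_j/D_1)$$
for a function $\psi$ that is odd, $D_1$-Lipschitz, bounded by 1 and zero outside $[-\zeta,\zeta]$. Applying $\psi$ entrywise, put
$$\Psi(t)=\frac1m\,\Omega^T\psi\big(\Omega t+\epsilon'/\sqrt{D_1}\big).$$

For large $A_0$, we claim that the following events hold together with probability tending to one, uniformly in $n,p,\sigma,\lambda$.

(a) $\|\Omega t\|\le\frac32\sqrt m\,\|t\|$ and $\|\Omega t\|_1\ge\frac12m\|t\|$ for all $t$.

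(b) $\|\Sigma_0^{1/2}\epsilon^0\|_\infty\le\delta/2$ and $\|\epsilon^A\|_\infty\le1$.

(c) $\|\Psi(t)\|_\infty\le C_1(1+\|t\|)^{-2}+T_k^{-2}$ whenever $\|t\|\le T_k$.

The first part of (a) is the usual bound on the norm of a Gaussian matrix, since $k=o(m)$. For a fixed unit vector $t$, Gaussian concentration gives $\|\Omega t\|_1\ge0.7m$ except with probability $e^{-c'm}$. A union bound over a $0.1$-net of the sphere, of size at most $21^k$, combined with the first part, proves the second part.

Event (b) follows from a union bound over at most $4s$ centered Gaussian variables. Each has variance at most $\max\{D,1\}/(A_0^2\log s)$.

For (c), condition on $\epsilon'$. Fix $t\ne0$ and put $a=\|t\|$. Let $\varphi$ be the standard normal density, and let $\chi(y)=y\varphi(y)$, which is 1-Lipschitz. For a row $\Omega_j$ and any constant $y_0$,
$$\mathbb E\big[\Omega_j\psi(\Omega_j^Tt+y_0)\big]=\frac ta\cdot\frac1a\int\psi(y)\Big\{\chi\Big(\frac{y-y_0}a\Big)-\chi\Big(\frac{-y_0}a\Big)\Big\}\,dy .$$
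The subtracted term contributes nothing, because $\int\psi=0$. The norm of this vector is at most $\zeta^2/a^2$. It is also at most 1, because $|\psi|\le1$. Hence
$$\|\mathbb E\Psi(t)\|\le\min\{1,\zeta^2/a^2\}\le C_1(1+a)^{-2}.$$
At $t=0$ the mean is zero.

Each coordinate of $\Psi(t)$ is an average of $m$ independent variables, each dominated in absolute value by a standard normal variable. By the sub-Gaussian Hoeffding inequality, it deviates from its mean by more than $\frac12m^{-2/5}$ with probability at most $2\exp(-c'm^{1/5})$.

The ball of radius $T_k$ has an $m^{-1}$-net of size $\exp(O(\log^2m))$. On event (a), both $\Psi$ and $\mathbb E\Psi$ are $3D_1$-Lipschitz. A union bound over the net proves (c), since $m^{-2/5}\le T_k^{-2}$.

By Fubini's theorem, we can fix $\Omega$ satisfying (a) for which (b) and (c) hold with probability at least $1-\varepsilon_s$, where $\varepsilon_s\to0$. We work on this event from now on.

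**Step 3: the RE condition.** Write $z=z^\parallel+z^\perp$, where $z^\parallel$ is the projection of $z$ onto the range of $\Omega$. By (a),
$$\|z^\parallel\|\le\frac{3\|z^\parallel\|_1}{\sqrt m}\le\frac{3\|z\|_1}{\sqrt m}+3\|z^\perp\|.$$
Thus $\|z\|^2\le18\|z\|_1^2/m+19\|z^\perp\|^2$. Moreover,
$$\|\Pi\mathcal A(w,z,0)\|^2=\min_t\|\mathcal A(w,z,t)\|^2\ge D_1\|z^\perp\|^2.$$
For $\nu\in\mathcal C$, apply Lemma A.2 with $Z=\|z\|_1$. Since $D_1\ge19\gamma$, we obtain $\nu^T\Sigma\nu\ge\gamma\|\nu\|^2$.

**Step 4: every critical point has $|b|\ge1$.** At a critical point, let $t$ minimize $\|\mathcal A(w,z,t)-\epsilon^A\|$, and put
$$U=(U',U'')=\mathcal A(w,z,t)-\epsilon^A=\Pi\big(\mathcal A(w,z,0)-\epsilon^A\big).$$
Up to a constant, the second block of rows contributes $\frac12\|U\|^2$ to $F$. Let $\pi^z$ be the penalty slope on the block $z$. Criticality in $z$ and optimality in $t$ give

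$$\sqrt{D_1}\,U'=-\pi^z,\qquad \sqrt{m\kappa_i}\,U_i''=-(\Omega^T\pi^z)_i .\tag{A.10}$$

These equations imply $\langle U,\mathcal A(0,z,t)\rangle=-z^T\pi^z\le0$. Since $U=\mathcal A(0,z,t)+\mathcal A(w,0,0)-\epsilon^A$, it follows that
$$\|U\|\le\|\mathcal A(w,0,0)-\epsilon^A\|\le\sqrt{C_2m}\,(|b|+1).$$

Suppose $|b|<1$. The derivative of $\frac12\|U\|^2$ in any coordinate $w_j$ then has absolute value
$$\frac2{\alpha s}\Big|\sum_i\sqrt{m\kappa_i}\,T_iU_i''\Big|\le\frac{4C_2m}{\alpha s}\le\frac\delta2 .$$
Together with (b), this shows that the criticality equations for $(w,x)$ satisfy the hypothesis of Lemma A.3. That lemma gives $|b|\ge1$, a contradiction.

**Step 5: amplification.** The first equation in (A.10) reads

$$z+\pi^z/D_1=\Omega t+\epsilon'/\sqrt{D_1}.\tag{A.11}$$

Hence $\Omega^T\pi^z=m\Psi(t)$, and the second equation becomes

$$\kappa_i\Big(T_ib+\frac{\epsilon_i''}{\sqrt{m\kappa_i}}-t_i\Big)=\Psi_i(t)\qquad(1\le i\le k).\tag{A.12}$$

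By (b), $|\epsilon_i''|/\sqrt{m\kappa_i}\le T_i\sqrt{T_i/(C_2m)}\le T_i/4$.

Suppose $\|t\|\le T_k/2$. Let $i$ be the first index with $T_i\ge2\|t\|$, so that $T_i\le4(1+\|t\|)$. Since $|b|\ge1$, the left side of (A.12) has absolute value at least
$$\kappa_iT_i/4=25C_1/T_i^2.$$
By (c), the right side has absolute value at most $17C_1/T_i^2$. This is impossible.

Therefore $\|t\|>T_k/2\ge m^{1/5}/4$. By (a), $\|\Omega t\|\ge\sqrt m\,\|t\|/2$. Equation (A.11) now gives
$$\|z\|\ge\tfrac18m^{7/10}-\sqrt m\,\big(D_1^{-1}+D_1^{-1/2}\big)\ge cs^{7/10}$$
for large $s$. ∎

## Appendix B. Proofs in Section 5

### B.1 Proof of Theorem 5.1

We use the notation of Appendix A.1. Condition (5.1) implies $\Delta>0$, so (A.1) and (A.2) hold.

**Step 1: the initial objective value.** Put
$$\nu^0=\beta^0-\beta^*,\qquad u_0=\|\nu_S^0\|_1,\qquad v_0=\|\nu_{S^c}^0\|_1,\qquad W=(\nu^0)^T\Sigma\nu^0.$$
The LASSO equations are $\Sigma\nu^0=\xi-\tau z$, with $z\in\partial\|\beta^0\|_1$. Since $S\ne\emptyset$ and $\theta<\tau$, they force $\nu^0\ne0$. They also give

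$$0\le W=\xi^T\nu^0-\tau z^T\nu^0\le(\tau+\theta)u_0-(\tau-\theta)v_0.\tag{B.1}$$

Thus $v_0\le L_\tau u_0$, $u_0>0$ and $\nu^0\in\mathcal C$. It follows that $\gamma u_0^2/s\le W<2u_0$, so $u_0\le2s/\gamma$.

By the equality in (B.1),
$$\Phi(\nu^0)=-\frac W2+\sum_j\big\{\rho(\beta_j^0)-\rho(\beta_j^*)-\tau z_j\nu_j^0\big\}.$$
For $j\notin S$, the summand is at most $(1-\tau)|\nu_j^0|$. For $j\in S$,
$$\rho(\beta_j^0)-\rho(\beta_j^*)\le(|\beta_j^0|-|\beta_j^*|)_+\le(z_j\nu_j^0)_+,$$
so the summand is at most $|\nu_j^0|$. Consequently
$$\Phi(\nu^0)\le E:=u_0+(1-\tau)v_0-W/2,\qquad 0<E\le4L_\tau s/\gamma .$$

We also have

$$2WE\le M_\tau^2u_0^2.\tag{B.2}$$

For $\tau=1$, this is the inequality $W(2u_0-W)\le u_0^2$. For $\tau<1$, it follows from $2WE\le2(\tau+\theta)(1+L_\tau)u_0^2=4\tau L_\tau u_0^2$.

**Step 2: curvature outside the cone.** We show that every $\nu$ satisfies

$$R(\nu)\ge-\kappa v^2,\qquad \kappa:=\frac W{(Lu_0-v_0)^2}.\tag{B.3}$$

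Only $\nu\notin\mathcal C$ needs proof. Put $a=\operatorname{sign}(\nu_S^0)^T\nu_S$, so that $L|a|<v$. Define
$$t_\pm=\frac{v\mp La}{Lu_0-v_0}>0.$$
On $S$, the vector $\nu\pm t_\pm\nu^0$ has $\ell_1$ norm at least $t_\pm u_0\pm a$. On $S^c$, it has $\ell_1$ norm at most
$$v+t_\pm v_0=L(t_\pm u_0\pm a).$$
Both vectors therefore lie in $\mathcal C$. Hence
$$0\le t_-R(\nu+t_+\nu^0)+t_+R(\nu-t_-\nu^0)=(t_++t_-)\{R(\nu)+t_+t_-R(\nu^0)\}.$$
Since $0\le R(\nu^0)\le W$ and $t_+t_-\le v^2/(Lu_0-v_0)^2$, this proves (B.3).

By (B.2) and (5.1),

$$2\kappa E\le\frac{M_\tau^2}{(L-L_\tau)^2}<\frac{\Delta^2}{L^2}.\tag{B.4}$$

**Step 3: a barrier.** Put $V=2EL/\Delta$. Then (B.4) says that $\kappa V^2<2E$. Consider the open set
$$\mathcal U=\{\nu:\ v<\max(Lu,V)\},$$
which contains $\nu^0$. A point on its boundary is of one of two kinds.

- If $v=Lu\ge V$, then (A.1) gives $\Phi\ge\Delta v/L\ge2E$.
- If $v=V>Lu$, then (A.1) and (B.3) give $\Phi\ge\Delta V/L-\kappa V^2/2>E$.

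So $\Phi>E$ on the boundary of $\mathcal U$.

Up to an additive constant, a step of either algorithm minimizes a convex function $Q_k$ with $Q_k\ge F$ and $Q_k(\beta^k)=F(\beta^k)$. On the whole segment from $\beta^k$ to $\beta^{k+1}$, we therefore have
$$F\le Q_k\le F(\beta^k)\le F(\beta^0).$$
The polygonal path through the error vectors stays in $\{\Phi\le E\}$, so it cannot leave $\mathcal U$.

A point of $\mathcal U$ either lies in $\mathcal C$ or has $v<V$. In both cases $R\ge-2E$. By (A.2), every iterate satisfies
$$\frac{\omega\gamma}2\|\nu\|^2\le2E+2\sqrt s\,\|\nu\|.$$
Thus
$$\|\nu\|\le\frac{4\sqrt s}{\omega\gamma}+\sqrt{\frac{4E}{\omega\gamma}}\le\frac{8\sqrt{L_\tau}}\omega\cdot\frac{\sqrt s}\gamma .$$

**Step 4: accumulation points.** Suppose $\beta^k\to\hat\beta$ along a subsequence. Pass to a further subsequence along which the bounded vectors $g$ converge. The graph of $\partial h$ is closed, so $Q_k$ converges pointwise to a majorant $\hat Q$ of the same form at $\hat\beta$.

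For every $\beta$ we have $F(\hat\beta)\le F(\beta^{k+1})\le Q_k(\beta)$. In the limit,
$$\hat Q(\hat\beta)=F(\hat\beta)\le\hat Q(\beta).$$
So $\hat\beta$ minimizes $\hat Q$, and the optimality condition for this minimization is (2.1). ∎

### B.2 Proof of Corollary 5.1

Take $\tau=\sqrt\theta$ and let $\theta\downarrow0$. Then $L_\tau\to1$, $M_\tau\to0$ and $\Delta\to L\mu-1>0$. Also $L>1$, because $\mu\le1$. So we can fix $\theta>0$, depending only on $(\mu,L)$, for which (5.1) holds.

A Gaussian union bound gives $\|\xi\|_\infty\le2\sigma\sqrt{D(\log p)/n}$ with probability at least $1-2/p$. With $A_0=2\sqrt D/\theta$, this implies Assumption 3.2. Theorem 5.1 completes the proof. ∎
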